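\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{center}
{\bf How much independence does a sharp mean estimate need?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small {\sc Abstract:}
Catoni proved that the mean of an i.i.d.\ sample of size $n$ and variance $v$ can be estimated within $\sqrt{2vL/(n-2L)}$ with probability $1-2\epsilon$, where $L=\log(\epsilon^{-1})$. We show that the same inequality can be achieved when the sample is only $(1+o(1))L$-wise independent, and that the coefficient $1$ cannot be lowered for any estimator. For smaller orders $k$ of independence we compute the minimax deviations, with their exact constant as $k\to\infty$. They are attained by an explicit M-estimator. Catoni's own estimator keeps its guarantee as soon as $k\ge10L+30$, and an order $O(L)$ also suffices for the constant $\sqrt2$ when the variance is unknown. The proofs rest on a capacity inequality for polynomials with real roots of both signs.}

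\section{Introduction}

We consider the estimation of the mean $m$ of a real random variable from observations $Y_1,\dots,Y_n$, when nothing is known about its distribution beyond a bound $v>0$ on the variance. Let $\epsilon\in(0,1/2)$ and put $L=\log(\epsilon^{-1})$ throughout. For an i.i.d.\ sample of size $n>2L$, Catoni \cite[Proposition 2.4]{Cat} built an M-estimator such that
\begin{equation}\label{cat}
\P\Bigl(|\widehat\theta-m|>\sqrt{\frac{2vL}{n-2L}}\Bigr)\le2\epsilon .
\end{equation}
The leading constant $\sqrt2$ is already optimal for Gaussian samples, and the variance cannot be replaced by a lower moment \cite{DLLO}. Our subject is the remaining hypothesis, independence, most of which turns out to be superfluous.

A sample is $k$-wise independent when each subfamily of at most $k$ observations is independent. For $k\ge n$ this is ordinary independence. We work in the model
\[
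\A_{v,k}=\bigl\{\text{$k$-wise independent, identically distributed $(Y_i)_{i=1}^n$ with }\Var(Y_1)\le v\bigr\}.
\]
Such samples are common in Monte Carlo computations and hashing. The values of a random polynomial of degree less than $k$ over a finite field are $k$-wise independent, although any $k$ of them determine all the others. In this model the exponential moments from which \eqref{cat} was derived no longer factorize.

We will show that \eqref{cat} can nevertheless be achieved, unchanged, on $\A_{v,k}$ with $k=L+O(\sqrt{L\log L})$, however large $n$ may be. We will also find what happens for smaller $k$. The minimax radius at confidence level $1-2\epsilon$ is equivalent to $x_k(L)\sqrt{v/n}$, where
\begin{equation}\label{xk}
x_k(L)=\begin{cases}\sqrt{2L},&k\ge L,\\
\sqrt{2k}\,\cosh(u),\quad 1+2u+e^{-2u}=2L/k,\ u>0,&k<L.\end{cases}
\end{equation}
This holds for even $k$, when $\min\{k,L\}\to\infty$ and $x_k(L)^2/n\to0$. Thus limited independence is free to first order down to $k=L$, and no further. At $k=L/2$, for instance, the constant $\sqrt2$ becomes about $2.30$.

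Let us situate these results. The published refinements of \eqref{cat} go in other directions. Lee and Valiant \cite{LV} obtained the constant $\sqrt2+o(1)$ without knowing the variance. Van Parys and Zwart \cite{PZ} found the optimal exponent $\frac n2\log(1+\eta^2/v)$ for a fixed error $\eta$, and noted that their bound extends to martingale differences. Both arguments use a property of the joint law of the whole sample. We do not improve on that exponent for independent data: our gain lies in the hypothesis.

For sums of bounded $k$-wise independent variables, tail bounds go back to Schmidt, Siegel and Srinivasan \cite{SSS} and to Bellare and Rompel \cite{BR}; see Skorski \cite{Sko} for a recent version and Bun and Steinke \cite{BS} for lower bounds. These can be applied to clipped observations, but constant factors in the radius are then lost, and these factors are what \eqref{cat} is about. The link between limited independence and the moment problem is developed by Benjamini, Gurel-Gurevich and Peled \cite{BGP}. Our lower bound follows the duality approach of \cite{BGP,BS}, with a sharp polynomial estimate, and applies to all estimators.

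For the upper bounds we expand a product of random factors around their means and truncate the expansion, as Gopalan and Yehudayoff do in \cite{GY}. They control the remainder by an inequality between elementary symmetric polynomials, later sharpened by Tao \cite{Tao}. These inequalities lose a factor exponential in the degree, which we cannot afford. We prove a bound that loses only a polynomial factor (Lemma \ref{capa}), by adapting to roots of both signs the capacity induction of Gurvits \cite{Gur}.

\section{M-estimators under limited independence}

\subsection{Catoni's estimator}
Let $\psi$ be non-decreasing and satisfy
\begin{equation}\label{sand}
-\log(1-y+y^2/2)\le\psi(y)\le\log(1+y+y^2/2).
\end{equation}
For $n>2L$, put $\eta=\sqrt{2vL/(n-2L)}$ and $\alpha=\eta/(v+\eta^2)$. The estimator of \cite{Cat} is a solution of $\sum_i\psi[\alpha(Y_i-\theta)]=0$.

\begin{prop}\label{own}
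If $k\ge10L+30$, this estimator satisfies \eqref{cat} for every sample in $\A_{v,k}$.
\end{prop}

An i.i.d.\ sample belongs to $\A_{v,k}$ for every $k$, so this statement contains the original one. Its proof, like the other longer proofs, is in Section \ref{proofs}.

\subsection{An estimator for every order of independence}
Now let $\eta>0$ be any target error, and put
\begin{equation}\label{par}
\alpha=\frac{\eta}{v+\eta^2},\qquad x=\sqrt{\frac{n\eta^2}{v+\eta^2}},\qquad\text{so that}\quad\eta=x\sqrt{\frac{v}{n-x^2}} .
\end{equation}
Let $T(y)=\max\{-1,\min\{y,1\}\}$ and $S_j=\sum_{i=1}^nT[\alpha(Y_i-\theta)]^j$. Define
\begin{equation}\label{r}
r(\theta)=S_1-\tfrac1{12}\bigl(S_2+S_3-x^2\bigr)_++\tfrac1{12}\bigl(S_2-S_3-x^2\bigr)_+ .
\end{equation}
To understand this formula, introduce for $\lambda,\mu\in[0,1]$ the influence functions
\[
\psi_{\lambda,\mu}=T+\beta T^2-\gamma T^3,\qquad\beta=\frac{\mu-\lambda}{12},\quad\gamma=\frac{\lambda+\mu}{12}.
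\]
They interpolate between Huber's function $\psi_{0,0}=T$ and $\psi_{1,1}=T-T^3/6$, which has the third order expansion forced by \eqref{sand}. They are non-decreasing, because $|\beta|\le\gamma\le1/6$. Moreover
\begin{equation}\label{maxmin}
r=\max_{\mu\in\{0,1\}}\ \min_{\lambda\in[0,1]}r_{\lambda,\mu},\qquad
r_{\lambda,\mu}(\theta)=\sum_{i=1}^n\psi_{\lambda,\mu}[\alpha(Y_i-\theta)]-\beta x^2 .
\end{equation}
Hence $r$ is continuous and non-increasing. It is positive near $-\infty$ and negative near $+\infty$. We let $\widehat\theta$ be the midpoint of its interval of zeros, which can be found by bisection.

Its deviations are governed by the function
\begin{equation}\label{I}
I_k(x)=\min_{0<t\le1}\Bigl\{\frac{t\,x^2}{1+t}+\frac k2\log\frac1t\Bigr\}
=\begin{cases}x^2/2,&|x|\le\sqrt{2k},\\ \frac k2(1+2u+e^{-2u}),&|x|=\sqrt{2k}\cosh(u),\ u\ge0.\end{cases}
\end{equation}
Indeed the derivative in $\log t$ is $x^2t/(1+t)^2-k/2$, which increases on $(0,1]$. The minimum is therefore at $t=1$ in the first case and at $t=e^{-2u}$ in the second. The function $x_k$ of \eqref{xk} is the inverse of $I_k$ on $\R_+$.

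\begin{prop}\label{main}
For every even $k\in[2,n]$ and every sample in $\A_{v,k}$,
\[
\max\bigl\{\P(\widehat\theta\ge m+\eta),\ \P(\widehat\theta\le m-\eta)\bigr\}\le61\,k^4\exp[-I_k(x)] .
\]
In particular, if $x=x_k\bigl(L+\log(61k^4)\bigr)<\sqrt n$, then with probability at least $1-2\epsilon$,
\[
|\widehat\theta-m|\le x\sqrt{\frac v{n-x^2}} .
\]
\end{prop}

For a given $\eta$ the estimator does not depend on $k$, so the order of independence need not be known. We will see in Section \ref{lower} that the exponent is optimal.

\subsection{Removing the polynomial factor}
Slightly above $k=L$, the factor $61k^4$ can be removed. Take $x^2=2L<n$ in \eqref{par}, so that $\eta$ is the radius in \eqref{cat}, and put
\[
d=\bigl\lceil L/2+5\sqrt{L\log L}\,\bigr\rceil,\qquad\kappa=d-L/2 .
\]
Let $\widetilde r$ be given by \eqref{r} with $x^2-\kappa$ in place of $x^2$, keeping the same $\alpha$. Let $U$ have density $e^{-|u|}/2$ and be independent of the sample. Define $\widetilde\theta$ as the midpoint of $\{\theta:\widetilde r(\theta)=U\}$, or as $0$ if this set is empty or unbounded. The use of noise to halve a Chernoff bound is borrowed from M.~Huber \cite{MH}.

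\begin{prop}\label{thr}
There are absolute constants $L_0$ and $C$ such that, if $L\ge L_0$, $n>2L$ and $k\ge L+10\sqrt{L\log L}+2$, then for every sample in $\A_{v,k}$,
\[
\P\Bigl(|\widetilde\theta-m|\ge\sqrt{\frac{2vL}{n-2L}}\Bigr)\le(1+C/L)\,\epsilon\le2\epsilon .
\]
For the non-randomized estimator obtained by setting $U=0$, this probability is at most $2(1+C/L)\epsilon$.
\end{prop}

\section{The case of an unknown variance}

Fix $\tau>0$ and put $A=(1+\tau^2)^{n/2}$. Call a pair $(\theta,s)\in\R\times(0,\infty)$ \emph{admissible} when
\[
\prod_{i=1}^n\bigl|1+z(Y_i-\theta)/s\bigr|^2\le A(1+|z|^2)^n\quad\text{for all complex $z$ with }|z|\le\tau .
\]
Pairs with $s$ large enough are admissible. Setting $w=\theta-s/z$, the condition reads
\begin{equation}\label{adm}
\prod_{i=1}^n|Y_i-w|^2\le A\bigl(s^2+|w-\theta|^2\bigr)^n\quad\text{whenever }|w-\theta|\ge s/\tau .
\end{equation}

Any two admissible pairs satisfy $\theta_2-\theta_1\le\tau(s_1+s_2)$. Indeed, suppose not, and put $s=s_1+s_2$, $c=1+\tau^{-2}$, $b=\sqrt{cs_1s_2}$ and
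\[
w_1=\theta_1-s_1/\tau+\ii b,\qquad w_2=\theta_2+s_2/\tau+\ii b .
\]
For real $y$, the product $|y-w_1||y-w_2|$ is at least twice the area of the triangle $(y,w_1,w_2)$, that is $b|w_2-w_1|>bs\tau c$. On the other hand $s_j^2+|w_j-\theta_j|^2=cs_js$. Multiplying the two instances of \eqref{adm} gives $(bs\tau c)^{2n}<A^2(cb^2s^2)^n$. This says $(1+\tau^2)^n<A^2$, a contradiction. (The computation is a dual form of Nishiyama's bound \cite{Nis} on the Hellinger distance given means and variances.)

As in Lepski's method, used in \cite{Cat}, we may therefore pick a point common to all the intervals $[\theta-\tau s,\theta+\tau s]$, namely
\[
\check\theta=\sup\{\theta-\tau s:(\theta,s)\text{ admissible}\}.
\]
It is measurable, since admissibility defines a $\sigma$-compact set of triples $(Y,\theta,s)$.

\begin{prop}\label{unk}
Let $d=\lceil4n\tau^2\rceil$. For every identically distributed, $2d$-wise independent sample with finite variance,
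\[
\P\bigl(|\check\theta-m|>\tau\sqrt{\Var(Y_1)}\bigr)\le Cd\,(1+\tau^2)^{-n/2},
\]
where $C$ is an absolute constant.
\end{prop}

When $L\to\infty$ and $L/n\to0$, choose $\tau$ so that $A=L^2/\epsilon$. The probability is then eventually below $\epsilon$, and $\tau=\sqrt{2L/n}\,[1+O(L^{-1}\log L+L/n)]$. So the guarantee of \cite{LV} can be achieved under $(16+o(1))L$-wise independence.

\section{Lower bounds}\label{lower}

In this section estimators may be randomized, and $x$ is related to $\eta$ by \eqref{par}.

\begin{prop}\label{low}
Let $k\ge2$ be even, and assume that $\delta=(x+\sqrt{2k})^2/n\le1/300$. For every estimator $\widehat\theta$ there is a sample in $\A_{v,k}$, taking only two values, such that
\[
\P\bigl(|\widehat\theta-m|\ge\eta\bigr)\ge\frac{\exp[-I_k(x')]}{260\sqrt k},\qquad x'=\frac{x+n^{-1/2}}{\sqrt{1-\delta}} .
\]
\end{prop}

Let $\eta^*$ be the minimax radius, that is, the infimum of those $\eta$ for which some estimator satisfies $\P(|\widehat\theta-m|>\eta)\le2\epsilon$ on the whole of $\A_{v,k}$.

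\begin{cor}\label{mm}
Let $k\le n$ be even and $\ell=\min\{k,L\}$. When $\ell\to\infty$ and $x_k(L)^2/n\to0$,
\[
\eta^*=x_k(L)\sqrt{\frac vn}\,\Bigl[1+O\Bigl(\frac{\log\ell}{\ell}+\frac{x_k(L)^2}{n}\Bigr)\Bigr],
\]
with an absolute implied constant.
\end{cor}

The ratio $x_k(L)/\sqrt{2L}$ is a continuous function of $k/L$. It exceeds one when $k<L$, because $I_k(x)<x^2/2$ for $x^2>2k$. Also $\eta^*$ is non-increasing in $k$. Consequently, for fixed $c<1$ and for $L$ and $n/L$ large, \emph{no estimator satisfies \eqref{cat} on $\A_{v,k}$ if $k\le cL$}. The order of independence in Proposition \ref{thr} is thus the least possible, up to a factor $1+o(1)$.

\section{Proofs}\label{proofs}

\subsection{Polynomials with real roots}
For a non-zero real polynomial $f$ whose roots are all real, and an integer $d\ge1$, put
\[
M_f(s)=\max_{|z|=s}|f(z)|,\qquad\Capa_d(f)=\inf_{s>0}s^{-d}M_f(s).
\]

\begin{lemma}\label{mod}
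The function $M_f$ is differentiable on $(0,\infty)$. The function $D_f(s)=sM_f'(s)/M_f(s)$ is continuous and non-decreasing, and tends to $\deg f$ at infinity. For all $s,\nu>0$,
\begin{equation}\label{grow}
M_f(s)\,\nu^{D_f(s)}\le M_f(\nu s)\le M_f(s)\exp\bigl[D_f(s)(\nu^2-1)/2\bigr].
\end{equation}
In particular $\Capa_d(f)=s^{-d}M_f(s)$ whenever $D_f(s)=d$.
\end{lemma}
{\sc Proof.}
By Hadamard's three circles theorem, $\log M_f(s)$ is convex in $\log s$. For real $\xi$, $|z-\xi|^2$ is an affine function of $(X,W)=(\re z,|z|^2)$. Hence $\log|f(z)|$ is a concave function of $(X,W)$ on the convex set $\{X^2\le W\}$. Maximizing in $X$, we see that $\log M_f(s)$ is concave in $s^2$.

The two properties order the left and right derivatives in opposite ways, so these coincide. The inequalities \eqref{grow} are the two tangent line inequalities. The derivative of a differentiable convex function is continuous and non-decreasing, and its limit here is $\lim\log M_f(s)/\log s=\deg f$. $\square$

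\medskip
For $g\in\R^n$, write
\[
f_g(z)=\prod_{i=1}^n(1+g_iz)=\sum_{j\ge0}\sigma_jz^j,\qquad f_g^{[d]}(z)=\sum_{j\le d}\sigma_jz^j,
\]
\[
\Delta_d(g)=\sigma_d^2-\frac{d+1}{2d}\,\sigma_{d-1}\sigma_{d+1}.
\]

\begin{lemma}\label{capa}
For every $g\in\R^n$ and $d\ge1$, $\Capa_d(f_g)^2\le41\,d^2\Delta_d(g)$.
\end{lemma}
{\sc Proof.}
Both sides vanish if $\deg f_g<d$, so assume $\deg f_g\ge d$. Put $\omega_j=\sup_{D>0}D^{j/2}e^{-D/2}=(j/e)^{j/2}$, with $\omega_0=1$.

Let $p$ be non-constant with real roots, $j\ge2$ and $s>0$. Then $D=D_p(s)$ is positive, since otherwise $M_p$ would be bounded by \eqref{grow}. From $M_p(s+h)\le M_p(s)+hM_{p'}(s+h)$ we get $DM_p(s)/s\le M_{p'}(s)$. Taking $\nu^2=j/D$ in \eqref{grow},
\[
\Capa_j(p)\le\frac{M_p(s)}{s^j}\,\frac{D^{j/2}e^{-D/2}}{\omega_j}\le\frac{M_{p'}(s)}{s^{j-1}}\,\frac{\omega_{j-2}}{\omega_j}.
\]
Thus $\Capa_j(p)\le(\omega_{j-2}/\omega_j)\Capa_{j-1}(p')$. Differentiation keeps the roots real, so by induction
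\[
\Capa_d(f_g)\le\frac{\omega_1}{\omega_d\,\omega_{d-1}}\Capa_1(p),\qquad p=f_g^{(d-1)}=p_0+p_1z+p_2z^2+\cdots .
\]

Let $Q=2(p_1^2-p_0p_2)=2(d!)^2\Delta_d(g)$. If $p_0=0$, letting $s\to0$ gives $\Capa_1(p)\le|p_1|\le\sqrt Q$. Otherwise $p=p_0\prod_l(1+\xi_lz)$ with real $\xi_l$, and
\[
Q=p_0^2\Bigl[\Bigl(\sum\xi_l\Bigr)^2+\sum\xi_l^2\Bigr]>0 .
\]
Take $s=|p_0|/\sqrt Q$ and $u=s|\sum\xi_l|$. Since $|1+\xi z|\le\exp(\xi\re z+\xi^2|z|^2/2)$, we have $M_p(s)\le|p_0|e^{u+(1-u^2)/2}\le e|p_0|$. In both cases $\Capa_1(p)\le e\sqrt Q$.

Finally $\omega_1^2=1/e$, $d!\le e\sqrt d\,\omega_d^2$ and $\omega_d^2\le d\,\omega_{d-1}^2$. Therefore $\Capa_d(f_g)^2\le2e^3d^2\Delta_d(g)$, and $2e^3<41$. $\square$

\begin{lemma}\label{rem}
Let $f=f_g$ and $\tau>0$.

(a) If $D_f(1)\le d$, then $|f(1)-f^{[d]}(1)|\le e\sqrt d\,\Capa_d(f)$.

(b) If $X=\tau^d\Capa_d(f)<1/e$, then $|f(z)-f^{[d]}(z)|\le dX$ for all $|z|\le\tau$.
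\end{lemma}
{\sc Proof.}
(a) We may assume $\deg f>d$. There is then $s\ge1$ with $D_f(s)=d$. Let $\nu=1+d^{-1/2}$. Cauchy's estimate on the circle of radius $\nu s$ and \eqref{grow} give $|\sigma_j|\le\Capa_d(f)e^{\sqrt d+1/2}\nu^{-j}$ for $j>d$. It remains to note that $\sum_{j>d}\nu^{-j}=\sqrt d\,\nu^{-d}\le\sqrt d\,e^{1/2-\sqrt d}$.

(b) For any $X'\in(X,1/e)$ there is $\nu>0$ with $M_f(\nu\tau)\le X'\nu^d$. Since $M_f\ge f(0)=1$, necessarily $\nu\ge e^{1/d}\ge1+1/d$. By Cauchy's estimate, $\sum_{j>d}|\sigma_j|\tau^j\le X'/(\nu-1)\le dX'$. $\square$

\medskip
Suppose now that $g_1,\dots,g_n$ are centered, $2d$-wise independent random variables with variance at most $w$. For sets of indices with $|J|+|J'|\le2d$, the product $\prod_Jg_i\prod_{J'}g_i$ is integrable, and its expectation vanishes unless $J=J'$. Therefore, for $j\le d$ and complex $z$,
\begin{equation}\label{mom}
\E\sigma_j^2\le\binom njw^j,\qquad\E|f_g^{[d]}(z)|^2\le(1+w|z|^2)^n,\qquad\E\Delta_d(g)\le\binom ndw^d .
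\end{equation}
This is the only way in which the upper bounds use the independence of the observations.

\subsection{Proof of Proposition \ref{own}}
Let $d=\lfloor k/2\rfloor\ge5L+14$ and $f=f_g$ with $g_i=Y_i-m$. Put
\[
\rho=\alpha\eta=\frac{2L}n<1,\qquad c=1-\frac{1+\ii}2\rho,\qquad\zeta=\frac{\alpha}{1-\rho-\ii},\qquad B=|c|^{-2n}.
\]
For $y=\pm\alpha g_i-\rho$ we have $1+y+y^2/2=|1+\frac{1+\ii}2y|^2=|c|^2|1\pm\zeta g_i|^2$. By \eqref{sand} and the monotonicity of $\psi$, on the event $\mathcal E=\{|\widehat\theta-m|>\eta\}$ one of the numbers $|f(\pm\zeta)|^2$ is thus at least $B$.

Since $e^{-\rho}\le|c|^2=1-\rho+\rho^2/2<1$, we have $1<B\le\epsilon^{-2}$. Since $\re\zeta^2\le0$, we always have $|f(\zeta)f(-\zeta)|=\prod_i|1-\zeta^2g_i^2|\ge1$. Hence $W=|f(\zeta)|^2+|f(-\zeta)|^2$ satisfies
\[
W-2\ge\Lambda\mathbf 1_{\mathcal E},\qquad\Lambda=B+B^{-1}-2>0 .
\]
From $\alpha^2v=\rho(1-\rho)$ and $|\zeta|^2=\alpha^2/(2|c|^2)$ we get $nv|\zeta|^2\le L$ and
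\[
N:=(1+v|\zeta|^2)^n=(1-\rho/2)^nB\le\epsilon B\le\epsilon^{-1}.
\]
Let $X=|\zeta|^d\Capa_d(f)$, $\Gamma=\E X^2$ and $\Omega=\{X<1/e\}$. Lemma \ref{capa} and \eqref{mom} give $\Gamma\le41d^2L^d/d!$. Using $L^d/d!\le\exp(e^{3/2}L-3d/2)$ and $d^4\le3000e^{d/5}$, we see that $\delta=d\sqrt\Gamma/\epsilon$ satisfies
\[
\delta^2\le123000\exp(6.5L-1.3d)\le123000\,e^{-18.2}<1/400 .
\]
By Lemma \ref{rem}(b) and \eqref{mom}, $\E(W\mathbf 1_\Omega)\le2(\sqrt N+d\sqrt\Gamma)^2$. Also $\P(\Omega^c)\le e^2\Gamma$ and $\Lambda+2\le2\epsilon^{-2}$. Therefore
\[
\Lambda\P(\mathcal E)\le\E(W\mathbf 1_\Omega)-2+(\Lambda+2)\P(\Omega^c)\le2\epsilon B-2+4\delta+17\delta^2\le2\epsilon B-\tfrac74 .
\]
The right-hand side is at most $2\epsilon\Lambda$, because $4\epsilon-2\epsilon/B\le4\epsilon-2\epsilon^3\le7/4$ for $\epsilon\le1/2$. $\square$

\subsection{Proof of Proposition \ref{main}}
We will attach a product to each value of the parameter $t$ in \eqref{I}, and let the sample choose $t$. The following lemma takes over the role of \eqref{sand}.

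\begin{lemma}\label{infl}
Let $\mu\in\{0,1\}$, $a\in[0,1/2]$, $b=1-a$ and $\lambda=3a-2a^2\in[0,1]$. Put
\[
q=\beta+\frac a2=\frac{3a+2a^2+\mu}{12}\in\Bigl[0,\frac14\Bigr],\qquad G=T+qT^2(1-bT).
\]
Then for all real $y$,
\begin{align}
\exp[a\psi_{\lambda,\mu}(y)]&\le1+aG(y),\label{G1}\\
G(y)+\tfrac b2G(y)^2&\le y+(\tfrac12+\beta)y^2 .\label{G2}
\end{align}
If $\mu=1$, then moreover, for all $h\ge0$,
\begin{equation}\label{G3}
G(y)+\tfrac{b(1+h)}2G(y)^2\le y+\bigl(\tfrac12+\beta+\tfrac{bh}2+\tfrac{h^2}3\bigr)y^2 .
\end{equation}
\end{lemma}
{\sc Proof.}
First let $|y|\le1$. Then $G\ge y$, so $1+aG\ge1/2$. Expanding, and using $2q=a+2\beta$ and $3\gamma=3q-a^2$, we find
\[
G'-(1+aG)\psi_{\lambda,\mu}'=ay^3\bigl[3\gamma+bq-q(1-by)(2\beta-3\gamma y)\bigr].
\]
The bracket is non-negative, since $0\le q(1-by)\le1/2$ and $|2\beta-3\gamma y|\le5\gamma$. So $\log(1+aG)-a\psi_{\lambda,\mu}$ is minimal at $0$, where it vanishes. This proves \eqref{G1}, whose two sides depend only on $T(y)$.

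Next, $\frac12+\beta=\frac b2+q$ and $(1-by)^2\le(1+b)^2\le9b/2$. Hence for $|y|\le1$,
\begin{equation}\label{slack}
y+(\tfrac12+\beta)y^2-G-\tfrac b2G^2=bqy^4\bigl[b-\tfrac q2(1-by)^2\bigr]\ge b^2q\bigl(1-\tfrac94q\bigr)y^4\ge\tfrac7{16}b^2qy^4 .
\end{equation}
The right-hand side of \eqref{G2} increases for $y\ge1$. When $\mu=1$ we have $\beta\ge0$, so it also decreases for $y\le-1$, and \eqref{G2} follows. When $\mu=0$, its value at $-1$ exceeds its minimum by
\[
\frac{2\beta^2}{1+2\beta}\le\frac{\lambda^2}{60}\le\frac{(4ab)^2}{60}\le\frac2{15}ab^2 .
\]
In this case $a/4\le q\le1/6$, so the difference \eqref{slack} at $y=-1$ is at least $\frac5{32}ab^2\ge\frac2{15}ab^2$. This proves \eqref{G2} again.

Finally, for $|y|\le1$ we have $G^2=y^2[1+qy(1-by)]^2\le y^2+3q|y|^3$, and
\[
\tfrac32bhq|y|^3\le\tfrac7{16}b^2qy^4+\tfrac97qh^2y^2 .
\]
With \eqref{slack} and $9q/7\le1/3$, this gives \eqref{G3} on $[-1,1]$. It extends to $\R$ as before, since $\beta\ge0$. $\square$

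\medskip
\emph{A family of products.} Let $d=k/2$. Changing the signs of the observations and of $\theta$ changes the sign of $r$, so it suffices to bound $\P[r(m+\eta)\ge0]$. From now on the functions $r_{\lambda,\mu}$ are evaluated at $m+\eta$. The variables $y_i=\alpha(Y_i-m-\eta)$ satisfy $\E y_i=-x^2/n$ and $\E y_i^2\le x^2/n$.

Fix $\mu\in\{0,1\}$. For $a\in[0,1/2]$, with the notation of Lemma \ref{infl}, put
\[
\bar u=1+a\E G(y_1),\qquad g_{a,i}=\frac{1+aG(y_i)}{\bar u}-1,\qquad w_a=\E g_{a,1}^2,
\]
\[
f_a=f_{g_a},\qquad c_a=\bar u^{2n}e^{-2a\beta x^2},\qquad t=a/b .
\]
Note that $a=t/(1+t)$. By \eqref{G1},
\begin{equation}\label{P1}
\exp(2a\,r_{\lambda,\mu})\le c_af_a(1)^2 .
\end{equation}
For $a>0$, using $a\le b$ and then \eqref{G2},
\begin{multline*}
\bar u^2(1+w_a/t)=1+2a\E G+a^2(\E G)^2+ab\Var G\\
\le1+2a\E\bigl(G+\tfrac b2G^2\bigr)\le1+a(2\beta-1)x^2/n .
\end{multline*}
Consequently
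\begin{equation}\label{P2}
c_a(1+w_a/t)^n\le e^{-ax^2},\qquad\text{and so}\qquad c_a\binom ndw_a^d\le t^de^{-ax^2}\le e^{-I_k(x)} .
\end{equation}

\emph{A bound uniform in $a$.} There is a random variable $Z\ge0$ with $\E Z\le246d^4$ such that almost surely, for all $a$ and both values of $\mu$,
\begin{equation}\label{Z}
\Capa_d(f_a)^2\le Z\binom ndw_a^d .
\end{equation}
Indeed, let $h_1,\dots,h_p$, $p\le3$, be an orthonormal basis, for the law of $y_1$, of the span of the functions $T^j-\E T(y_1)^j$, $j=1,2,3$. (If $p=0$, take $Z=0$.) For $\xi\in\R^p$, let $H(\xi)$ be the value of $\Delta_d$ at the vector $(\sum_l\xi_lh_l(y_i))_{i\le n}$. It is a form of degree $2d$, non-negative by Lemma \ref{capa}. Almost surely each $g_a$ is such a vector, with $|\xi|^2=w_a$.

Give the unit sphere its uniform probability measure. The forms of degree $2d$ restrict to an orthogonally invariant space of functions, of dimension at most $\binom{2d+2}2\le6d^2$. The reproducing kernel of this space is constant on the diagonal, equal to the dimension. Hence $(\sup H)^2\le6d^2\int H^2$, which implies $\sup H\le6d^2\int H$. We can take $Z=41d^2\sup H/\binom nd$, by Lemma \ref{capa}, Fubini's theorem and \eqref{mom}.

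\medskip
\emph{A dichotomy.} For a fixed sample, $\log M_{f_a}(e^u)$ is continuous in $a$, and convex and differentiable in $u$. Its derivative $D_{f_a}(1)$ at $u=0$ is therefore continuous in $a$. It vanishes at $a=0$, since $f_0=1$.

If $D_{f_{1/2}}(1)\ge d$, there is thus $a\in(0,1/2]$ with $D_{f_a}(1)=d$. Then $f_a(1)\le M_{f_a}(1)=\Capa_d(f_a)$ by Lemma \ref{mod}, and \eqref{Z} applies. Otherwise Lemma \ref{rem}(a) applies to $f_{1/2}$. In view of \eqref{P1}, almost surely one of the following holds:
\begin{align}
\exp(2a\,r_{\lambda,\mu})&\le Z\,c_a\binom ndw_a^d\quad\text{for some }a\in(0,1/2],\ \lambda=3a-2a^2,\label{DA}\\
\exp(r_{1,\mu})&\le c_{1/2}X^2,\quad\text{where }X=|f_{1/2}^{[d]}(1)|+e\sqrt d\,\Capa_d(f_{1/2}).\label{DB}
\end{align}
By \eqref{mom}, Lemma \ref{capa} and $e\sqrt{41}<18$,
\begin{equation}\label{X}
(\E X^2)^{1/2}\le(1+w_{1/2})^{n/2}+18\,d^{3/2}\Bigl[\binom ndw_{1/2}^d\Bigr]^{1/2}.
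\end{equation}
With \eqref{P2} at $t=1$, this gives $c_{1/2}\E X^2\le361d^3e^{-x^2/2}$.

Suppose that $r(m+\eta)\ge0$. By \eqref{maxmin}, for one value of $\mu$ we have $r_{\lambda,\mu}\ge0$ for every $\lambda$. Then either $Z\ge e^{I_k(x)}$, by \eqref{DA} and \eqref{P2}, or $c_{1/2}X^2\ge1$. Markov's inequality and $I_k(x)\le x^2/2$ bound the total probability by
\[
(246d^4+2\cdot361d^3)\,e^{-I_k(x)}\le61k^4e^{-I_k(x)} .\qquad\square
\]

\subsection{Proof of Proposition \ref{thr}}
For $L$ large we have $d\le L$, so $2d\le\min\{k,n\}$. We may thus use the previous proof with this $d$. The error event is contained in the union of $\{\widetilde r(m+\eta)\ge U\}$ and $\{\widetilde r(m-\eta)\le U\}$. By symmetry it suffices to show that the first of these has probability at most $[1/2+O(1/L)]\epsilon$. This probability is at most $\pi_0+\pi_1$, where
\[
\pi_\mu=\P\bigl[U\le\min_\lambda(r_{\lambda,\mu}+\beta\kappa)\bigr].
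\]
For real $s$ and $a\in[0,1/2]$ we have $\P(U\le s)\le\min\{1,e^s/2\}\le e^{2as}$. Conditioning on the sample and using \eqref{DA} or \eqref{DB}, we get
\begin{equation}\label{pi}
\pi_\mu\le246d^4\sup_{0<a\le1/2}\Bigl[e^{2a\beta\kappa}c_a\binom ndw_a^d\Bigr]+\tfrac12e^{(\mu-1)\kappa/12}c_{1/2}\E X^2 .
\end{equation}
Formula \eqref{I} is valid for real $k>0$. With $k=L$ and $x^2=2L$ it shows that $t^de^{-ax^2}\le t^\kappa\epsilon$. Moreover
\[
1-\lambda=(1-a)(1-2a)\le1-2a\le1-t\le\log(1/t).
\]

Let $\mu=0$. Then $2a\beta=-2a\lambda/12$ and $1-2a\lambda\le(1-2a)+(1-\lambda)\le2\log(1/t)$. Hence $e^{2a\beta\kappa}t^\kappa\le e^{-\kappa/12}$, and \eqref{P2} gives
\[
\pi_0\le(246d^4+181d^3)\,e^{-\kappa/12}\epsilon=O(\epsilon/L).
\]

Let $\mu=1$. Then $2a\beta\le1-\lambda$, so $e^{2a\beta\kappa}t^\kappa\le1$. Repeat the proof of \eqref{P2} with \eqref{G3} in place of \eqref{G2}. Since $ab\le1/4$ and $a\le1/2$, we obtain
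\[
c_a\bigl[1+(1+h)w_a/t\bigr]^n\le\exp\bigl(-ax^2+hL/2+2h^2L/3\bigr).
\]
Keep only the term of degree $d$ on the left. Use $d\log(1+h)\ge(L/2+\kappa)h-Lh^2/2$ and choose $h=3\kappa/(7L)$. This yields
\[
c_a\binom ndw_a^d\le t^de^{-ax^2}\exp\Bigl(-\frac{3\kappa^2}{14L}\Bigr)\le t^\kappa\epsilon L^{-5}.
\]
Inserting this in \eqref{pi} and \eqref{X},
\[
\pi_1\le246d^4L^{-5}\epsilon+\tfrac12\bigl(1+18d^{3/2}L^{-5/2}\bigr)^2\epsilon=\bigl[\tfrac12+O(1/L)\bigr]\epsilon .
\]
For $U=0$ the argument is the same, without the factor $1/2$ in \eqref{pi}. $\square$

\subsection{Proof of Proposition \ref{unk}}
Let $s^2=\Var(Y_1)$. If $s=0$, every pair $(m,s')$ is almost surely admissible, and $\check\theta=m$. Otherwise it is enough to bound the probability that $(m,s)$ is not admissible.

Take $g_i=(Y_i-m)/s$, $X=\tau^d\Capa_d(f_g)$ and $K=\sum_{j\le\min\{d,n\}}\sigma_j^2/\binom nj$. By \eqref{mom} and Lemma \ref{capa},
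\[
\E K\le d+1,\qquad\E X^2\le41d^2(en\tau^2/d)^d\le41d^2(e/4)^d .
\]
When $X<1/e$, the Cauchy--Schwarz inequality and Lemma \ref{rem}(b) give
\[
|f_g(z)|\le(\sqrt K+dX)(1+|z|^2)^{n/2},\qquad|z|\le\tau .
\]
The probability in question is therefore at most $e^2\E X^2+2(\E K+d^2\E X^2)/A$. This is at most $Cd/A$, because $A\le e^{d/8}$ and $e^{9/8}<4$. $\square$

\subsection{Proof of Proposition \ref{low}}
We begin with a weighted Bernstein--Walsh estimate of a classical kind (see \cite{ST}), which we prove for completeness. Put $R=\sqrt{2k}\ge2$.

\begin{lemma}\label{BW}
Let $Q$ be a real polynomial of degree at most $k$, and $H=\max_{s\in[-R,R]}|Q(s)|e^{-s^2/2}$. Then $|Q(s)|\le He^{I_k(s)}$ for all real $s$. Moreover $|Q(s)|e^{-s^2/2}\ge H/2$ on some subinterval of $[-R,R]$ of length $1/(8R)$.
\end{lemma}
{\sc Proof.}
With $s=\frac R2(\zeta+\zeta^{-1})$, the function $\zeta^kQ(s)\exp[-\frac k2(1+\zeta^2)]$ is entire in $\zeta$. On the unit circle its modulus is $|Q(s)|e^{-s^2/2}\le H$. By the maximum principle, for $s=R\cosh(u+\ii\varphi)$ with $u\ge0$,
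\[
|Q(s)|\le H\exp\bigl[\tfrac k2(1+2u+e^{-2u}\cos2\varphi)\bigr].
\]
For real $s$ this is the first claim. In general the exponent equals
\[
\tfrac k2(1+2u+e^{-2u})\cos^2\varphi+\tfrac k2(1+2u-e^{-2u})\sin^2\varphi .
\]
Since $1+2u+e^{-2u}\le2\cosh^2u$ and $1+2u-e^{-2u}\le4\sinh u$, it is at most $(\re s)^2/2+R|\im s|$. Hence $|Q(s)e^{-s^2/2}|\le e^{9/8}H\le4H$ when $|\im s|\le1/R$. By Cauchy's estimate, $Q(s)e^{-s^2/2}$ is $4RH$-Lipschitz on $\R$, and the second claim follows. $\square$

\medskip
Let $p=(1\pm x/\sqrt n)/2$. A variable equal to $\sqrt{v+\eta^2}$ with probability $p$, and to $-\sqrt{v+\eta^2}$ otherwise, has mean $\pm\eta$ and variance $v$. Let $b_p$ be the binomial law with parameters $n$ and $p$. Put
\[
\varsigma=\tfrac12\sqrt{n(1-\delta)},\qquad s_j=(j-np)/\varsigma,\qquad j_0=\lfloor n/2\rfloor .
\]
Then $|s_{j_0}|\le x'$. Also $\varsigma\ge8R$, since $R^2\le n\delta$ and $\delta\le1/300$.

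Let $j$ be an integer with $|s_j|\le R$. Every $\xi$ between $p$ and $j/n$ satisfies $|2\xi-1|\le\sqrt\delta$, that is $\xi(1-\xi)\ge\varsigma^2/n$. In particular $0<j<n$. By Taylor's formula, the Bernoulli relative entropy satisfies $n\,\mathrm{kl}(j/n,p)\le s_j^2/2$. The standard form of Stirling's bound \cite[Chapter 10, Lemma 7]{MS} then gives
\[
b_p(j)\ge\sqrt{\frac n{8j(n-j)}}\;e^{-n\,\mathrm{kl}(j/n,p)}\ge\frac{e^{-s_j^2/2}}{\sqrt{2n}} .
\]
The subinterval of Lemma \ref{BW} contains at least $\varsigma/(16R)$ points $s_j$. So for every $Q$ of degree at most $k$,
\[
\sum_jb_p(j)|Q(s_j)|\ge\frac H2\,\frac{\varsigma}{16R\sqrt{2n}}\ge\frac H{130\sqrt k}\ge\frac{|Q(s_{j_0})|}K,\qquad K=130\sqrt k\,e^{I_k(x')} .
\]
By the Hahn--Banach theorem there is a function $\phi$ on $\{0,\dots,n\}$, with $|\phi|\le1$, such that $\sum_jb_p(j)\phi(j)Q(s_j)=Q(s_{j_0})/K$ for all these $Q$. Consequently
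\[
\nu_p(j)=[1-\phi(j)]\,b_p(j)+K^{-1}\mathbf 1(j=j_0)
\]
is a probability distribution with the same first $k$ moments as $b_p$.

Draw $S$ from $\nu_p$. Give the value $\sqrt{v+\eta^2}$ to a uniformly chosen set of $S$ observations, and the opposite value to the others. Any given $l\le k$ observations are all positive with probability $\E\binom Sl/\binom nl=p^l$. So this sample belongs to $\A_{v,k}$ and has mean $\pm\eta$.

For both signs, its law dominates $K^{-1}$ times the uniform law on the vectors with $j_0$ positive entries. Under this uniform law, one of the events $\{\widehat\theta\ge0\}$ and $\{\widehat\theta\le0\}$ has probability at least $1/2$. Choosing the mean of the opposite sign gives $\P(|\widehat\theta-m|\ge\eta)\ge1/(2K)$. $\square$

\subsection{Proof of Corollary \ref{mm}}
By \eqref{I}, $xI_k'(x)$ equals $2I_k(x)$ for $0<x\le\sqrt{2k}$, and $k(1+e^{-2u})\ge k$ beyond. Hence
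\begin{equation}\label{sens}
x_k(L+h)=x_k(L)\,[1+O(|h|/\ell)],\qquad|h|\le\ell/2 .
\end{equation}

For the upper bound we may assume $k\le2L$. Indeed, replacing a larger $k$ by an even integer in $[L,2L]$ enlarges the model, and changes neither $x_k(L)$ nor $\ell$. Then $\log(61k^4)=O(\log\ell)$, and the bound follows from Proposition \ref{main} and \eqref{sens}.

For the lower bound, suppose first that $k\le L$. Put
\[
L'=L-\log(600\sqrt k),\qquad x=x_k(L')\sqrt{1-4x_k(L)^2/n}-n^{-1/2}.
\]
As $\sqrt{2k}\le x_k(L)$, we have $\delta\le4x_k(L)^2/n$ and $x'\le x_k(L')$ in Proposition \ref{low}. The error probability there is thus at least $600\epsilon/260>2\epsilon$, so that $\eta^*\ge x\sqrt{v/n}$. We conclude with \eqref{sens} and $n^{-1/2}/x_k(L)\le x_k(L)^{-2}\le1/(2L)$.

Suppose now that $k>L$. For any estimator, one of the two i.i.d.\ Gaussian samples with variance $v$ and means $\pm\eta$ gives
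\[
\P(|\widehat\theta-m|\ge\eta)\ge1-\Phi\bigl(\eta\sqrt{n/v}\bigr),
\]
where $\Phi$ is the normal distribution function. This is the two-point bound of \cite[Proposition 6.1]{Cat}, whose proof also covers randomized estimators. Hence $\eta^*\sqrt{n/v}\ge\Phi^{-1}(1-2\epsilon)=\sqrt{2L}\,[1-O(L^{-1}\log L)]$. $\square$

\section{Samples with different marginals}

Propositions \ref{own} and \ref{unk} do not need identical distributions. If the centered variables $g_i$ have variances $w_i$ with average at most $w$, then $\E\sigma_j^2$ is the $j$th elementary symmetric polynomial of the $w_i$, for $j\le d$. Maclaurin's inequality shows that \eqref{mom} still holds. Both propositions therefore apply to observations with a common mean $m$, with $n^{-1}\sum_i\Var(Y_i)$ in place of $\Var(Y_1)$.

\section{Conclusion}

The order of independence needed for Catoni's inequality is $(1+o(1))\log(\epsilon^{-1})$, and it does not grow with the sample size. Below this threshold the Gaussian exponent $x^2/2$ gives way to $I_k(x)$, which a single M-estimator attains for all even $k$ at once.

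Some questions remain. The factor $61k^4$ makes Proposition \ref{main} of little numerical use at moderate confidence levels, and for bounded $k$ our bounds match only up to a constant. The lower bound is sharp only when $\eta$ is small compared with $\sqrt v$. Finally, when the variance is unknown, we have only located the threshold between $(1-o(1))L$ and $(16+o(1))L$.

\end{document}
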